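# A converse of the S-lemma for any number of strictly feasible quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Under a constraint qualification, the interval bounded generalized trust region subproblem has no duality gap, whatever its quadratic objective. We determine all finite systems of quadratic inequalities with a Slater point that share this property. After homogenization, and up to redundant constraints, such a system consists of one basic system together with constraints that remove pairwise disjoint regions from its feasible set. The basic system is a possibly empty family of forms with a common linear factor, or is attached to a convex polygon or a tetrahedron. It follows that a compact set with interior in dimension at least two has a finite quadratic description with no duality gap exactly when it is an ellipsoid, a convex polygon or a tetrahedron, with finitely many disjoint ellipsoidal holes. For rational homogeneous systems with a Slater point, we decide in polynomial time whether the S-lemma holds. We also treat systems without a Slater point whose feasible set has an irreducible Zariski closure.

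## 1 Introduction

Our subject is the quadratic program with several interval bounded constraints

$$
p^*:=\inf\{q_0(x):\ \ell_i\le q_i(x)\le u_i,\ i=1,\dots,s\},\qquad x\in\mathbb R^n. \tag{1.1}
$$

The $q_i$ are arbitrary real polynomials of degree at most two, and bounds may be infinite. We write the finite bounds as $g_1(x)\ge0,\dots,g_m(x)\ge0$ and denote the feasible set by $F$. The Lagrangian dual is

$$
d^*:=\sup_{\mu\ge0}\ \inf_x\ \Big(q_0(x)-\sum_j\mu_jg_j(x)\Big). \tag{1.2}
$$

We call the constraints *implicitly convex* if $p^*=d^*$ for every quadratic objective $q_0$.

One strictly feasible inequality is implicitly convex by the S-lemma [14, 20]. The case $s=1$ with two finite bounds and a nonlinear $q_1$ is the generalized trust region subproblem (GTRS). Extending work of Stern and Wolkowicz [17], Pong and Wolkowicz [15] proved strong duality for it under a constraint qualification and dual feasibility. Wang and Xia [19] removed the second assumption. In [15], the GTRS is described as lying on the boundary between convex and nonconvex programming. Our aim is to find that boundary: which systems of constraints are implicitly convex? Redundant constraints can close a duality gap [2], so we also ask which *sets* have an implicitly convex description.

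Several sufficient conditions are known. Constraints that remove non-intersecting regions were studied by Yang, Anstreicher and Burer [21], Joyce and Yang [11], and Arima, Kim and Kojima [5]. Anstreicher and Burer [1] treated triangles, squares and tetrahedra; these cases rest on Diananda's theorem [8]. In homogeneous form, the question is whether a cone of semidefinite matrices is generated by its rank-one elements. For *equations*, this was studied by Hildebrand [10] and settled by Blekherman, Smith and Velasco [7] and Blekherman, Sinn and Velasco [6]. For *inequalities*, the closest work is that of Argue, Kılınç-Karzan and Wang [4]. They give two sufficient conditions, namely pairwise semidefinite combinations and a common linear factor, and prove that nothing else occurs for two inequalities. To our knowledge, no classification was available for three or more.

We give the classification for every number of inequalities and variables (Theorem 2.1). The only hypothesis is that of the S-lemma itself, the existence of a Slater point. The mechanisms listed above, with the triangle and the square extended to all convex polygons, turn out to be the only ones. In particular, suppose that no $g_j$ is a product of two affine functions. Then implicit convexity holds exactly when $F$ is defined by a subfamily of the inequalities of which no two can be violated at the same point. The two sides of the GTRS constraint are the simplest such family.

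### 1.1 Outline

Section 2 states the classification and proves sufficiency. Section 3 proves necessity. Section 4 contains the consequences for (1.1), a recognition algorithm, and an extension to equality constraints. Section 5 concludes.

### 1.2 Notation

We identify a symmetric matrix $M\in\mathcal S^N$ with the form $M(x)=x^TMx$. We write $M(x,y)=x^TMy$ and $\langle M,X\rangle=\operatorname{tr}(MX)$. The positive semidefinite cone is $\mathcal S^N_+$. For linear forms $a,b$, the product $ab$ is a quadratic form. We put $U(M)=\{x:M(x)<0\}$.

For a convex cone $P$, we write $\pm P=P\cup(-P)$ and $\operatorname{lin}P=P\cap(-P)$. Its relative interior is $\operatorname{ri}P$.

A *system* is a finite set $\mathcal M\subset\mathcal S^N$. Its feasible cone, semidefinite relaxation and cone of Lagrangian certificates are

$$
\begin{aligned}
K(\mathcal M)&=\{x:M(x)\ge0\ \ \forall M\in\mathcal M\},\\
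R(\mathcal M)&=\{X\succeq0:\langle M,X\rangle\ge0\ \ \forall M\in\mathcal M\},\\
\Sigma(\mathcal M)&=\mathcal S^N_++\operatorname{cone}\mathcal M.
\end{aligned}
$$

We omit $\mathcal M$ when it is clear. A *Slater point* is a point at which all members of $\mathcal M$ are positive. A member is *active* at $x$ if it vanishes there. Finally, $\mathcal N(K)$ is the cone of quadratic forms nonnegative on $K$, and $C(K)=\operatorname{cone}\{xx^T:x\in K\}$.

## 2 Properties of lossless systems

### 2.1 Duality and rank-one generation

**Definition 2.1** A system is *lossless* if $\mathcal N(K)=\Sigma$, that is, if the S-lemma holds for it. It is *rank-one generated* (ROG) if $R=C(K)$. Two systems are *equivalent* if they have the same cone $R$.

Equivalent systems have the same $K$, and ROG systems with the same $K$ are equivalent. The next proposition records the standard link with (1.1). Let $\hat g$ be the homogenization of $g$ in the variables $(x_0,x)$, and let $\hat F$ be the closure of $\{t(1,x):t\in\mathbb R,\ x\in F\}$.

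**Proposition 2.1**

(i) *A lossless system is ROG. If a system has a Slater point, then $\Sigma$ is closed and the converse holds.*

(ii) *Suppose that all $g_j$ are positive at some point, and let $\mathcal M=\{\hat g_1,\dots,\hat g_m\}$. The constraints are implicitly convex if, and only if, $\mathcal M$ is lossless and $K(\mathcal M)=\hat F$.*

*Proof* (i) The cone $C(K)$ has a compact base, so it is closed. We have $\mathcal N(K)=C(K)^*$ and $R=\Sigma^*$, which gives the first claim. If $\bar x$ is a Slater point, then for small $\epsilon>0$ the matrix $\bar x\bar x^T+\epsilon I\succ0$ satisfies all constraints strictly. Pairing with it bounds the multipliers and the semidefinite parts of any convergent sequence in $\Sigma$. Hence $\Sigma$ is closed, and duality gives the converse.

(ii) We have $d^*=\sup\{\gamma:\hat q_0-\gamma x_0^2\in\Sigma\}$. Since $\Sigma$ is closed, implicit convexity means $\Sigma=\mathcal N(\hat F)$. Always $\Sigma\subseteq\mathcal N(K)\subseteq\mathcal N(\hat F)$. The second inclusion is strict if there is a unit vector $y\in K\setminus\hat F$. Indeed, for small $\epsilon>0$ the form $(1-\epsilon)\|z\|^2-(y^Tz)^2$ is nonnegative on $\hat F$ and negative at $y$. □

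Thus, for systems with Slater points, equivalence means equality of the cones $\Sigma$.

We use the following known results.

**Lemma 2.1** *Let $M,Q\in\mathcal S^N$.*

(i) [14, 20] *If $Q$ is positive somewhere and $M\ge0$ on $\{Q\ge0\}$, then $M-\mu Q\succeq0$ for some $\mu\ge0$.*

(ii) [13, Theorem 2.3] *If $Q$ is indefinite and $M\ge0$ on $\{Q=0\}$, then $M+\mu Q\succeq0$ for some $\mu\in\mathbb R$.*

(iii) [18] *Every $X\succeq0$ of rank $r\ge1$ is a sum $\sum_{j=1}^rx_jx_j^T$ with $Q(x_j)=\langle Q,X\rangle/r$ for all $j$.*

(iv) [8] *A quadratic form that is nonnegative on $\mathbb R^4_+$ is the sum of a positive semidefinite form and a form with nonnegative coefficients.*

We also need two elementary density facts.

**Lemma 2.2** *If $U(Q)\ne\emptyset$, then its closure is $\{Q\le0\}$. If $Q$ is indefinite of rank at least three and $h$ is a nonzero linear form, then $\{Q=0,\ h\ne0\}$ is dense in $\{Q=0\}$.*

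*Proof* Let $Q(x)=0$. Choose $u\in U(Q)$, with its sign such that $Q(x,u)\le0$. Then $Q(x+tu)<0$ for all $t>0$. This proves the first claim.

For the second, the zeros of $Q$ outside $\ker Q$ are dense among all zeros, because a small such zero can be added to any kernel vector. Near these points the zero set has dimension $N-1$. Since $Q$ is irreducible, $\{Q=h=0\}$ has dimension at most $N-2$. □

### 2.2 Basic systems and holes

**Definition 2.2** The following systems on $\mathbb R^N$ are *basic*.

1. *Common factor:* $\{ab_1,\dots,ab_k\}$, where $k\ge0$ and $a\ne0,b_1,\dots,b_k$ are linear forms.
2. *Tetrahedron:* $\{a_ia_j:1\le i<j\le4\}$, where $a_1,\dots,a_4$ are independent linear forms.
3. *Polygon:* $\{G_1\circ\pi,\dots,G_p\circ\pi\}$. Here $\pi:\mathbb R^N\to\mathbb R^3$ is linear and onto, $P=\operatorname{cone}\{v_1,\dots,v_k\}\subset\mathbb R^3$ is a pointed cone with interior, and $G_1,\dots,G_p$ span the extreme rays of the polyhedral cone
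$$
\mathcal G(P)=\{G\in\mathcal S^3:\ G(v_i,v_j)\ge0\ \text{ for all } i,j\}.
$$

The empty system is basic, with $K=\mathbb R^N$. Our main result is the following.

**Theorem 2.1** *Let $\mathcal M$ be a system with a Slater point. Then $\mathcal M$ is lossless if, and only if, it is equivalent to a system*

$$
\mathcal B\cup\{Q_1,\dots,Q_r\},\qquad r\ge0,
$$

*where $\mathcal B$ is basic and the sets $U(Q_1),\dots,U(Q_r)$ are pairwise disjoint and contained in $K(\mathcal B)$.*

*The $Q_j$ can be chosen from $\mathcal M$. If no member of $\mathcal M$ is a product of two linear forms, then $\mathcal B$ can be taken empty.*

We call the sets $U(Q_j)$ *holes*. They need not be convex, and their affine parts need not be bounded.

*Example 2.1* A strictly feasible GTRS constraint has $\mathcal B=\emptyset$ and two holes, corresponding to $q_1<\ell_1$ and $q_1>u_1$.

For a regular pentagon, the polygon system contains more than products of sides. The inequality of the circumscribed disc vanishes at all five vertices, while no nonzero square and no product of two sides does.

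Sufficiency in Theorem 2.1 follows from three lemmas. Apart from the general polygon, they are known in closely related forms [1, 4, 5, 11, 21].

**Lemma 2.3** *The ROG property is preserved by restriction to a subspace and by composition with a surjective linear map.*

*Proof* If the range of $X=\sum x_jx_j^T$ lies in a subspace, then so does each $x_j$. This proves the first claim.

For the second, let the map be the projection onto the first block of coordinates, and let $X$ be feasible for the composed relaxation. Write $X_{11}=\sum y_jy_j^T$ with feasible $y_j$. Since $X\succeq0$, we have $X_{21}=TX_{11}$ for some $T$, and

$$
X=\sum_j\begin{bmatrix}y_j\\Ty_j\end{bmatrix}\begin{bmatrix}y_j\\Ty_j\end{bmatrix}^T+\begin{bmatrix}0&0\\0&X_{22}-TX_{11}T^T\end{bmatrix}.
$$

The last matrix is positive semidefinite, and all vectors in its range are feasible. □

**Lemma 2.4** *Suppose that $U(Q)\subseteq K(\mathcal M)$. Then $\mathcal M\cup\{Q\}$ is ROG if, and only if, $\mathcal M$ is ROG.*

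*Proof* If $Q\succeq0$, the two systems are equivalent. Otherwise $\{Q\le0\}\subseteq K(\mathcal M)$ by Lemma 2.2.

Suppose that $\mathcal M\cup\{Q\}$ is ROG, and let $X\in R(\mathcal M)$. If $\langle Q,X\rangle\ge0$, then $X\in C(K(\mathcal M))$ by assumption. If $\langle Q,X\rangle<0$, the same follows from Lemma 2.1(iii).

Suppose that $\mathcal M$ is ROG. It suffices to show that any $X$ spanning an extreme ray of $R(\mathcal M\cup\{Q\})$ has rank one. If $\langle Q,X\rangle>0$, then $X$ is also extreme in $R(\mathcal M)$, so it has rank one. If $\langle Q,X\rangle=0$, Lemma 2.1(iii) gives $X=\sum x_jx_j^T$ with $Q(x_j)=0$. All $x_j$ are feasible, so extremality again gives rank one. □

**Lemma 2.5** *Every basic system is ROG.*

*Proof* Consider a common factor system, regard $a$ and the $b_i$ as vectors, and let $X\in R$. If $Xa=0$, the range of $X$ lies in $\{a=0\}\subseteq K$. Otherwise put $x=Xa/\sqrt{a^TXa}$. Then $a(x)b_i(x)=a^TXb_i\ge0$, so $x\in K$. The matrix $X-xx^T$ is positive semidefinite and annihilates $a$. Hence $X\in C(K)$.

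The tetrahedron follows from Lemma 2.1(iv), Proposition 2.1(i) and Lemma 2.3.

For the polygon we may take $\pi$ to be the identity. The cone $\mathcal G(P)$ contains all products of two linear forms that are nonnegative on $P$, so $K=\pm P$. Let $G$ be nonnegative on $P$. We show that $G\in\mathcal S^3_++\mathcal G(P)$, and may assume $G\not\succeq0$. There are two possibilities.

Suppose that $G$ has at most one positive eigenvalue. If $G\notin\mathcal G(P)$, then $G(x,y)<0$ on a nonempty open subset of $P\times P$. For such pairs, nonnegativity on $\operatorname{cone}\{x,y\}$ gives $G(x,y)^2\le G(x)G(y)$. Equality must hold, since $G$ is positive definite on no plane. The equality then holds identically, so $G$ has rank one and $G\succeq0$. This contradiction shows $G\in\mathcal G(P)$.

Otherwise $G$ has two positive eigenvalues and one negative eigenvalue. Then $U(G)=\pm L$ for an open convex cone $L$. Separating $P$ from $L$ and from $-L$ gives nonzero linear forms $a,b$ that are nonnegative on $P$ and satisfy $a<0<b$ on $L$. Thus $ab\ge0$ implies $G\ge0$. By Lemma 2.1(i), $G-\mu ab\succeq0$ for some $\mu\ge0$. □

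Starting from Lemma 2.5 and adding the holes one at a time by Lemma 2.4, we obtain the "if" part of Theorem 2.1.

## 3 Necessity

### 3.1 A two-point lemma

The following lemma turns local information about $K$ into global information.

**Lemma 3.1** *Let $\mathcal M$ be ROG and $x\in K$. Suppose that $y$ satisfies every constraint that is active at $x$, and that some $Q\in\mathcal N(K)$ has*

$$
Q(x)=Q(y)=0,\qquad Q(x,y)\ne0.
$$

*Then $y\in K$.*

*Proof* The conditions on $Q$ imply that $x$ and $y$ are independent. For small $\epsilon>0$, the matrix $X=xx^T+\epsilon yy^T$ lies in $R$. Hence $X=\sum z_jz_j^T$ with $z_j\in K\cap\operatorname{span}\{x,y\}$. Since $\langle Q,X\rangle=0$, every $Q(z_j)$ vanishes. The only zeros of $Q$ in this plane are the multiples of $x$ and of $y$. As $X$ has rank two, some $z_j$ is a nonzero multiple of $y$. □

### 3.2 Systems without holes

A system is *irredundant* if no member $M$ lies in $\Sigma(\mathcal M\setminus\{M\})$. Every system has an irredundant equivalent subsystem. If an irredundant system has a Slater point, all its members are indefinite.

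**Proposition 3.1** *Let $\mathcal M$ be nonempty, irredundant and ROG, with a Slater point. Suppose that no member has its whole zero set in $K$. Then some member is a product of two linear forms, and one of the following holds.*

(a) *$\mathcal M$ is equivalent to a subsystem $\{ab_1,\dots,ab_k\}$, where $a,b_1,\dots,b_k$ span a space of dimension at least three.*

(b) *$K=\pm P$ for a polyhedral cone $P$ with interior and with $\dim\operatorname{lin}P\le N-3$.*

*Proof* Let $\bar x$ be a Slater point. Each member is either irreducible of rank at least three or a product of two independent linear forms. Scale all members and their irreducible factors to have value $1$ at $\bar x$. Distinct linear factors are then independent.

Call a point *simple* if exactly one factor vanishes there and its gradient is nonzero. Let $Z$ be the set of points that are not simple and at which some factor vanishes. It is an algebraic set of dimension at most $N-2$.

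**Step 1: a polyhedral cone inside $K$.** Suppose that a quadratic factor $M$ vanishes at a simple point $x\in K$. Then $M$ is the only member active at $x$. By Lemma 3.1, $K$ contains every zero $y$ of $M$ with $M(x,y)\ne0$. By Lemma 2.2 it contains all zeros of $M$, contrary to the hypothesis. So no such point exists.

Let $D$ be the cone on which all linear factors are nonnegative. The set $D'=\operatorname{int}D\setminus Z$ is connected, is dense in $D$, and contains $\bar x$. By the previous paragraph, no member is active at any point of $K\cap D'$. Thus $K\cap D'$ is both open and closed in $D'$, and

$$
D\subseteq K. \tag{3.1}
$$

Since $K\ne\mathbb R^N$, there is at least one linear factor.

**Step 2: walls.** For linear factors $a,b$, write $a\sim b$ if $ab\in\mathcal M$, and define

$$
P_a=\{a\ge0\}\cap\bigcap_{b\sim a}\{b\ge0\},\qquad F_{ab}=P_a\cap\{b=0\}\quad(b\sim a).
$$

Then $D\subseteq P_a$ and

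$$
K\cap\{a>0\}\subseteq P_a. \tag{3.2}
$$

Each $F_{ab}$ is a facet of $P_a$. Otherwise $b$ would be a nonnegative combination of $a$ and the other neighbours of $a$, and $ab$ would be redundant.

Call a linear factor $a$ a *wall* if $K\cap\{a=0\}$ has dimension $N-1$. By (3.1), each facet of $D$ gives a wall. We prove three facts about a wall $a$.

*(W1) If $b\sim a$, then $F_{ab}\subseteq K$. In particular, $b$ is a wall.*

Choose a simple point $x\in K$ with $a(x)=0$, and let $y\in\operatorname{ri}F_{ab}$. The members active at $x$ are the forms $ac$ with $c\sim a$, and all are nonnegative at $y$. The form $ab$ vanishes at $x$ and $y$, and $(ab)(x,y)=\tfrac12a(y)b(x)\ne0$. Lemma 3.1 gives $y\in K$, and we take closures.

*(W2) If $\dim\operatorname{lin}P_a\ge N-2$, then $\{b=0\}\subseteq K$ for every $b\sim a$.*

In this case $\pm F_{ab}=\{b=0\}$, so (W1) applies.

*(W3) If $\dim\operatorname{lin}P_a\le N-3$ and $P_a\cap\{a=0\}\subseteq K$, then $P_a\subseteq K$.*

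By (W1), the whole boundary of $P_a$ lies in $K$. Suppose that a linear factor $c$ is negative somewhere on $P_a$, and take $d\sim c$. Since $c(\bar x)>0$, the form $c$ vanishes at an interior point of $P_a$. Therefore $cd$ is negative at some interior point. The component of $U(cd)$ containing that point misses the boundary of $P_a$, so it lies in $P_a$. Its closure contains the subspace $\{c=d=0\}$ of dimension $N-2$, a contradiction. Hence $P_a=D$, and (3.1) applies.

**Case 1: some wall $a$ has $\{a=0\}\subseteq K$.** By the hypothesis, no neighbour $b$ of $a$ has $\{b=0\}\subseteq K$. So (W2) gives $\dim\operatorname{lin}P_a\le N-3$, and (W3) gives $P_a\subseteq K$. With (3.2), this yields

$$
K=\{a=0\}\cup\pm P_a=K(\{ab:b\sim a\}).
$$

Both systems are ROG, so they are equivalent. This is (a).

**Case 2: no wall has its hyperplane in $K$.** By (W1) and (W2),

$$
\dim\operatorname{lin}P_a\le N-3\quad\text{for every wall }a. \tag{3.3}
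$$

We first show that, for a wall $a$ and any $b,c\sim a$,

$$
F_{ca}=F_{ba}\quad\text{or}\quad F_{ca}=-F_{ba}. \tag{3.4}
$$

By (W1), $b$ and $c$ are walls and $F_{ca}\subseteq K$. By (3.2), the points of $F_{ca}$ with $b>0$ lie in $F_{ba}$, and those with $b<0$ lie in $-F_{ba}$. If both signs occurred, then $F_{ca}\cap\{b=0\}$ would have dimension $N-2$ and would lie in $F_{ba}\cap(-F_{ba})$. This contradicts (3.3) for the wall $b$. Thus $F_{ca}\subseteq\sigma F_{ba}$ for a sign $\sigma$, and likewise $F_{ba}\subseteq\sigma'F_{ca}$. The form $c$ is nonnegative and not identically zero on $F_{ca}$, so $\sigma\sigma'=1$. This proves (3.4).

Now fix a wall $a$ that defines a facet of $D$, and put $P=P_a$. We prove that $K=\pm P$.

*The inclusion $K\subseteq\pm P$.* All the cones $F_{ba}$ with $b\sim a$ contain the facet $D\cap\{a=0\}$. By (3.4) they coincide, and so they lie in $P$. Let $y\in K$. If $a(y)\ne0$, then $y\in\pm P$ by (3.2). If $a(y)=0$ and $b(y)\ne0$ for some $b\sim a$, then (3.2) gives $y\in\pm F_{ba}\subseteq\pm P$. In the remaining case, $y\in\operatorname{lin}P$.

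*The inclusion $P\subseteq K$.* Fix $b\sim a$. We claim that $F_{ac}\subseteq P_b$ for every $c\sim a$. For $c\ne b$ this follows from (3.2), since $\operatorname{ri}F_{ac}\subseteq K\cap\{b>0\}$.

For $c=b$, we must show that every $d\sim b$ is nonnegative on $F_{ab}$. By (3.4) for the wall $b$, it suffices to exclude $F_{db}=-F_{ab}$. Suppose that this equality holds. Since $\{b=0\}\not\subseteq K$, the cone $F_{db}$ is not the half-hyperplane $\{b=0,\ d\ge0\}$. It therefore has a face $E$ of dimension $N-2$ with $E\subseteq F_{de}$ for some $e\sim d$, $e\ne b$. By (W1) and the inclusion already proved,

$$
\operatorname{ri}F_{de}\subseteq K\cap\{b>0\}\subseteq P.
$$

Hence $E\subseteq P$. But also $E\subseteq-F_{ab}\subseteq-P$, which contradicts (3.3). The claim follows.

The cones $F_{ac}$ generate $P$. Indeed, modulo $\operatorname{lin}P$ the cone $P$ has dimension at least three, so each extreme ray lies in at least two facets. Consequently $P\subseteq P_b$, and

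$$
P\cap\{a=0\}\subseteq F_{ba}\subseteq K.
$$

Now (W3) gives $P\subseteq K$. This is (b). □

### 3.3 Polytopes

It remains to decide which cones occur in Proposition 3.1(b). The system may contain any valid quadratic inequalities, so it is not enough to examine products of facet inequalities.

**Proposition 3.2** *Let $P\subset\mathbb R^N$, $N\ge4$, be a pointed polyhedral cone with interior. If $\pm P=K(\mathcal M)$ for some ROG system $\mathcal M$, then $N=4$ and $P$ is the cone over a tetrahedron.*

*Proof* Suppose first that $N=4$, so that $P$ is the cone over a three-dimensional polytope. We show that every edge of this polytope meets every facet.

Assume otherwise. Then $P$ has a facet $\Phi=P\cap\{t=0\}$ and a two-dimensional face

$$
E'=P\cap\{e=0\}=\operatorname{cone}\{v_1,v_2\},\qquad t(v_1),\,t(v_2)>0,
$$

where the linear forms $t,e$ are nonnegative on $P$. The vector $w=t(v_2)v_1-t(v_1)v_2$ lies in $\operatorname{span}\Phi$. It does not lie in $\pm P$, because $P\cap\operatorname{span}E'=E'$. Hence $\Phi$, as a cone in its span, has facet inequalities $a\ge0$ and $b\ge0$ with

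$$
a(w)>0>b(w).
$$

Put $E=\Phi\cap\{a=0\}$. A nonzero binary quadratic form vanishes on at most two lines. Since $\mathcal M$ is finite, we can choose $x\in\operatorname{ri}E$ such that

$$
\text{every member active at }x\text{ vanishes on }\operatorname{span}E. \tag{3.5}
$$

Choose $z\in\operatorname{ri}(\Phi\cap\{b=0\})$ such that $x,z,w$ are independent. Let $h$ be the linear form on $\operatorname{span}\Phi$ with $h(x)=h(z)=0$ and $h(w)=1$. Since $a(z)>0$, the form $h$ is not a multiple of $a$. So $h(v)\ne0$ for some $v\in E$.

On $\operatorname{span}\Phi$, define

$$
G=h^2+\frac{ab}{|a(w)b(w)|}.
$$

This form is nonnegative on $\Phi$, vanishes at $x,z,w$, and is positive at $v$. Extend it to $\mathbb R^4$ by $G(y+\tau v_1)=G(y)$ for $y\in\operatorname{span}\Phi$. It then vanishes on $\operatorname{span}\{w,v_1\}=\operatorname{span}E'$.

Consider

$$
X_\epsilon=xx^T+zz^T+v_1v_1^T+v_2v_2^T-\epsilon vv^T.
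$$

The matrix $X_0$ is positive definite and lies in $R$. Any member $M$ with $\langle M,X_0\rangle=0$ is active at $x$, so $M(v)=0$ by (3.5). Therefore $X_\epsilon\in R$ for small $\epsilon>0$, and $X_\epsilon=\sum y_jy_j^T$ with $y_j\in P$. Since $\langle te,X_\epsilon\rangle=0$, every $y_j$ lies in $\Phi\cup E'$. This gives the contradiction

$$
0\le\sum_jG(y_j)=\langle G,X_\epsilon\rangle=-\epsilon G(v)<0.
$$

So every edge meets every facet. Suppose that two vertices lie off a facet $\{t=0\}$. If both maximize $t$, the maximizing face contains an edge. If one does not, then $t$ increases along some edge leaving it. In either case an edge misses the facet, which is impossible. Hence each facet contains all vertices but one. Two facets share at most two vertices, so there are only four vertices.

Finally, let $N\ge5$. By Lemma 2.3 we may restrict to a subspace through an interior point and assume $N=5$. Cut the underlying four-dimensional polytope by a hyperplane that strictly separates the two ends of an edge from the other vertices. This hyperplane crosses every facet containing either end. There are at least five such facets: one end lies in at least four, and the other lies in a further one. The section is thus a three-dimensional polytope with at least five facets. This contradicts Lemma 2.3 and the case $N=4$. □

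### 3.4 Proof of Theorem 2.1

Only necessity remains. We may assume that $\mathcal M$ is irredundant, and we use induction on its size. The empty system is basic.

Suppose that some $Q\in\mathcal M$ has its zero set in $K$. For each other member $M$, Lemma 2.1(ii) gives $M+\mu Q\succeq0$ for some $\mu$. Irredundancy forces $\mu>0$. Hence $U(Q)\subseteq K(\mathcal M\setminus\{Q\})$. By Lemma 2.4, the smaller system is ROG. We apply the induction hypothesis to it and add $U(Q)$ as a further hole.

Otherwise Proposition 3.1 applies, and some member is a product of two linear forms. In case (a) we are done. In case (b), restrict to a complement of $\operatorname{lin}P$. By Lemma 2.3 and Proposition 3.2, the resulting cone is three-dimensional or is the cone over a tetrahedron. Thus $K=K(\mathcal B)$ for a polygon or tetrahedron system $\mathcal B$. Both systems are ROG, so they are equivalent. □

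## 4 Consequences and a recognition method

### 4.1 Implicitly convex constraints and sets

Theorem 2.1 and Proposition 2.1(ii) characterize implicit convexity for all strictly feasible constraints in (1.1). Two cases have simple statements in the original variables.

**Corollary 4.1** *Suppose that all $g_j$ are positive at some point, and that no $g_j$ is a product of two affine functions (constants count as affine). The constraints are implicitly convex if, and only if, $F$ is defined by a subfamily for which the sets $\{g_j<0\}$ are pairwise disjoint.*

*Proof* Necessity follows from Proposition 2.1(ii) and the last part of Theorem 2.1.

For sufficiency, it is enough to treat the subfamily, since further multipliers cannot decrease $d^*$. Discard the $g_j$ that are nonnegative everywhere. The remaining $\hat g_j$ are indefinite of rank at least three. The open sets $U(\hat g_j)$ are pairwise disjoint, so the system is lossless.

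It remains to show that the points of $K$ with $x_0\ne0$ are dense in $K$. This is clear near a point with no active constraint. The zero set of each $\hat g_j$ lies in the closure of $U(\hat g_j)$, so it misses the other holes and lies in $K$. By Lemma 2.2, its points with $x_0\ne0$ are dense in it. Thus $K=\hat F$. □

*Remark 4.1* In such a subfamily, at most one $q_i$ keeps both of its bounds. Indeed, two interval bounded constraints are both violated far along any ray on which their quadratic parts are nonzero.

**Corollary 4.2** *Let $n\ge2$, and let $F\subset\mathbb R^n$ be compact with nonempty interior. Then $F$ has an implicitly convex description by finitely many quadratic inequalities if, and only if,*

$$
F=D\setminus(E_1\cup\dots\cup E_r),
$$

*where $E_1,\dots,E_r\subseteq D$ are pairwise disjoint open ellipsoids and $D$ is a solid ellipsoid, a convex polygon $(n=2)$ or a tetrahedron $(n=3)$.*

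*Proof* Since $F$ has interior, any description has a Slater point once the zero polynomial is discarded. Let $H=\{x_0=0\}$. For a set of the stated form, take the homogenized ellipsoid inequalities, together with the polygon or tetrahedron system where needed. This system is lossless by Theorem 2.1, and $K\cap H=\{0\}$. This proves sufficiency.

Conversely, let the description be implicitly convex. Then $K=\hat F$ meets $H$ only at $0$. The connected set $H\setminus\{0\}$ is covered by the disjoint open sets $\mathbb R^{n+1}\setminus K(\mathcal B)$ and $U(Q_j)$ from Theorem 2.1. Hence it lies in one of them.

Suppose that it lies in $U(Q_1)$. Then $Q_1\ge0$ defines a solid ellipsoid $D$. If $K(\mathcal B)\ne\mathbb R^{n+1}$, its complement contains a nonempty set $U(ab)$. The closure of this set contains a hyperplane and lies in $\{Q_1\ge0\}$. This is impossible, since every hyperplane meets $H\setminus\{0\}$. So $K(\mathcal B)=\mathbb R^{n+1}$.

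Suppose instead that $K(\mathcal B)\cap H=\{0\}$. Then $K(\mathcal B)$ contains no hyperplane, so $\mathcal B$ is a polygon or tetrahedron system. Its polyhedral cone meets $H$ only at $0$ and is therefore pointed. Thus it defines a convex polygon or a tetrahedron $D$.

In both cases, the remaining nonempty holes have affine parts inside $D$. A nonempty bounded set of the form $\{q<0\}$ is an open ellipsoid. □

In particular, in dimension at least four, ellipsoids are the only convex bodies for which finitely many redundant quadratic constraints can close the duality gap for all objectives.

### 4.2 A method for recognizing lossless systems

**Theorem 4.1** *There is a polynomial-time algorithm that, given a rational system known to have a Slater point, decides whether it is lossless. Both $N$ and the number of constraints are part of the input.*

*Proof* We can test in polynomial time whether $M+\mu M'\succeq0$ for some $\mu\ge0$. This is a sign condition on the coefficients of the characteristic polynomial, which are univariate polynomials in $\mu$.

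**Reduction.** Apply the following deletions for as long as possible.

1. Delete $M$ if $M\succeq0$, or if $M-\mu M'\succeq0$ for another member $M'$ and some $\mu\ge0$.
2. Delete $Q$ if each other member $M$ satisfies $M+\mu Q\succeq0$ for some $\mu\ge0$.

The first deletion preserves $R$. The second preserves the answer by Lemma 2.4. If nothing remains, the system is lossless. Otherwise let $\mathcal M$ denote what remains.

**Candidates.** Suppose that $\mathcal M$ is lossless. No member $Q$ has its zero set in $K$, since Lemma 2.1(ii) would then allow a further deletion. Hence Proposition 3.1 applies to an irredundant equivalent subsystem.

In case (a), the ranges of two of the matrices $ab_i$ meet exactly in the line spanned by $a$. The members divisible by $a$ form an equivalent subsystem.

In case (b), $\mathcal M$ is equivalent to a basic system whose common kernel $L_0$ has codimension at most four. The cone $\Sigma$ is closed and pointed. Each of its extreme rays outside $\mathcal S^N_+$ is spanned by a member of that basic system, and also by a member of $\mathcal M$. So the members of $\mathcal M$ whose kernels contain $L_0$ form an equivalent subsystem. Their common kernel is already the common kernel of at most four of them.

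We therefore list the following polynomially many subsystems $\mathcal M_1$:

- for each pair of members whose ranges meet in a line $\mathbb Ra$, the members divisible by $a$;
- for each set of at most four members whose common kernel $L$ has codimension at most four, the members whose kernels contain $L$.

Then $\mathcal M$ is lossless if, and only if, some listed $\mathcal M_1$ is ROG and every member of $\mathcal M$ is nonnegative on $K(\mathcal M_1)$. The "if" part holds because these conditions give $R(\mathcal M)=R(\mathcal M_1)$.

**Tests.** A candidate $\{ab_i\}$ of the first kind is always ROG. A form is nonnegative on its feasible cone exactly when it is positive semidefinite on $\{a=0\}$ and nonnegative on $\{a=1,\ b_i\ge0\ \forall i\}$. Given the first condition, the second is a convex quadratic program, which can be solved exactly in polynomial time [12].

For a candidate of the second kind, write $K(\mathcal M_1)=K'\times L$, where $K'$ has interior in a space of dimension at most four. In the corresponding blocks, $M$ is nonnegative on $K'\times L$ exactly when

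$$
M_{22}\succeq0,\qquad \operatorname{Range}M_{21}\subseteq\operatorname{Range}M_{22},\qquad M_{11}-M_{12}M_{22}^\dagger M_{21}\in\mathcal N(K'),
$$

where $\dagger$ denotes the Moore–Penrose inverse. By Lemma 2.3, the ROG property can be tested in the space of $K'$, where ten rank-one terms suffice by Carathéodory's theorem. This test and the last displayed condition are first-order sentences over $\mathbb R$ with bounded degree and a bounded number of variables. Such sentences can be decided in polynomial time [16]. □

### 4.3 Equality constraints

We now drop the Slater point, so that equations may be included as pairs $\pm M$. Some hypothesis is still needed to obtain a short list. If $K$ is any finite union of lines, then $C(K)$ is polyhedral, and its defining inequalities form an ROG system.

We assume that the Zariski closure $\mathcal V\subseteq\mathbb P^{N-1}(\mathbb C)$ of $K$ is irreducible. For an ROG system, every matrix in $R$ has its range in $\operatorname{span}K$, so we also assume that $K$ spans $\mathbb R^N$. If $\mathcal V=\mathbb P^{N-1}$, then $K$ has interior, and Theorem 2.1 applies after the zero form is discarded.

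Otherwise, let $e\ge1$ be the codimension of $\mathcal V$. Let $I_2$ be the space of real quadratic forms vanishing on $K$, and put $W=I_2^\perp$. We use two published results.

- *General position* [3, Chap. III; 9, Lecture 18]. A general $e$-plane meets $\mathcal V$ in $\deg\mathcal V\ge e+1$ distinct points, any $e+1$ of which are independent.
- *Minimal degree* [7, Theorem 1.1]. Let $\mathcal V$ be irreducible and nondegenerate, with Zariski dense real points. If $\deg\mathcal V=e+1$, then every quadratic form nonnegative on its real points lies in $\mathcal S^N_++I_2$.

**Theorem 4.2** *Suppose that $K$ spans $\mathbb R^N$ and that $\mathcal V$ is irreducible of codimension $e\ge1$. Then $\mathcal M$ is ROG if, and only if, $\deg\mathcal V=e+1$, $K$ is the cone of all real points of $\mathcal V$, and $R=W\cap\mathcal S^N_+$.*

Thus, on an irreducible nonlinear variety, inequalities produce no examples beyond those of [7]. The use of a general linear section below follows that paper.

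*Proof* If the first two conditions hold, the minimal degree theorem and duality give $C(K)=W\cap\mathcal S^N_+$. It therefore suffices to derive these two conditions from the ROG property. Let $\mathcal M'=\mathcal M\setminus I_2$.

The zeros on $\mathcal V$ of the members of $\mathcal M'$ form a subset of smaller dimension. A general $e$-plane misses this subset, has the general position property, and is spanned by $e+1$ points of $\mathcal V$. Since $K$ is Zariski dense, we can choose such a plane spanned by points of $K$. Let $L\subset\mathbb R^N$ be the corresponding subspace, of dimension $e+1$. Let $W_L$ consist of the matrices in $W$ with range in $L$, and put $T=W_L\cap\mathcal S^N_+$.

The set $K\cap L$ is a finite union of lines $\mathbb Rx_j$. By the ROG property, $R\cap T=\operatorname{cone}\{x_jx_j^T\}$. Every nonzero matrix in this cone satisfies the constraints of $\mathcal M'$ strictly, and the other constraints vanish on $W$. So $(R\cap T)\setminus\{0\}$ is both open and closed in the connected set $T\setminus\{0\}$. Hence

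$$
T=\operatorname{cone}\{x_jx_j^T\}.
$$

The cone $T$ contains a matrix that is positive definite on $L$, so it has interior in $W_L$. A facet of $T$ contains at least $\dim W_L-1$ of the generators, and their sum is singular on $L$. By general position there are at most $e$ of them. Thus $\dim W_L\le e+1$.

The complexification of $W_L$ contains $yy^T$ for every complex point $y$ of the linear section. For $e+2$ points in general position in $\mathbb P^e$, these matrices are independent. Hence $\deg\mathcal V=e+1$. The bound on $\dim W_L$ also shows that $I_2\ne\{0\}$.

Now let $y$ be a real common zero of $I_2$, and suppose that $Qy\ne0$ for some $Q\in I_2$. By irreducibility, we can choose $x\in K$ with $Q(x,y)\ne0$ at which no member of $\mathcal M'$ is active. Lemma 3.1 gives $y\in K$.

If instead $y$ lies in the common kernel of $I_2$, choose $x\in K$ outside this kernel. The previous paragraph applies to $y+\tau x$ for all $\tau\ne0$, and so $y\in K$ by closedness. Therefore $K$ contains all real points of $\mathcal V$. □

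## 5 Conclusion

Under Slater's condition, the S-lemma holds for a finite quadratic system exactly when the system is, up to equivalence, a basic system with disjoint holes. For rational homogeneous systems this can be checked in polynomial time. When no constraint factors, the only source of implicit convexity is the one present in the GTRS: no two essential inequalities can be violated together.

The classification concerns finite systems in the original variables and exactness for all objectives. It does not exclude exactness for special objectives, or exact formulations with auxiliary variables or infinitely many constraints. Systems without a Slater point whose feasible cone has a reducible Zariski closure are not classified here.

## References

1. Anstreicher, K.M., Burer, S.: Computable representations for convex hulls of low-dimensional quadratic forms. Math. Program. **124**, 33–43 (2010)
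2. Anstreicher, K.M., Wolkowicz, H.: On Lagrangian relaxation of quadratic matrix constraints. SIAM J. Matrix Anal. Appl. **22**, 41–55 (2000)
3. Arbarello, E., Cornalba, M., Griffiths, P.A., Harris, J.: Geometry of Algebraic Curves, Vol. I. Springer, New York (1985)
4. Argue, C.J., Kılınç-Karzan, F., Wang, A.L.: Necessary and sufficient conditions for rank-one-generated cones. Math. Oper. Res. **48**, 100–126 (2023)
5. Arima, N., Kim, S., Kojima, M.: Further development in convex conic reformulation of geometric nonconvex conic optimization problems. SIAM J. Optim. **34** (2024)
6. Blekherman, G., Sinn, R., Velasco, M.: Do sums of squares dream of free resolutions? SIAM J. Appl. Algebra Geom. **1**, 175–199 (2017)
7. Blekherman, G., Smith, G.G., Velasco, M.: Sums of squares and varieties of minimal degree. J. Am. Math. Soc. **29**, 893–913 (2016)
8. Diananda, P.H.: On non-negative forms in real variables some or all of which are non-negative. Proc. Camb. Philos. Soc. **58**, 17–25 (1962)
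9. Harris, J.: Algebraic Geometry: A First Course. Springer, New York (1992)
10. Hildebrand, R.: Spectrahedral cones generated by rank 1 matrices. J. Glob. Optim. **64**, 349–397 (2016)
11. Joyce, A., Yang, B.: Convex hull results on quadratic programs with non-intersecting constraints. Math. Program. **205** (2024)
12. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5), 223–228 (1980)
13. Moré, J.J.: Generalizations of the trust region problem. Optim. Methods Softw. **2**, 189–209 (1993)
14. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**, 371–418 (2007)
15. Pong, T.K., Wolkowicz, H.: The generalized trust region subproblem. Comput. Optim. Appl. **58**, 273–322 (2014)
16. Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symb. Comput. **13**, 255–299 (1992)
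17. Stern, R., Wolkowicz, H.: Indefinite trust region subproblems and nonsymmetric eigenvalue perturbations. SIAM J. Optim. **5**, 286–313 (1995)
18. Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)
19. Wang, S., Xia, Y.: Strong duality for generalized trust region subproblem: S-lemma with interval bounds. Optim. Lett. **9**, 1063–1073 (2015)
20. Yakubovich, V.A.: The S-procedure in nonlinear control theory. Vestn. Leningr. Univ. **4**, 73–93 (1977). Russian original 1971
21. Yang, B., Anstreicher, K.M., Burer, S.: Quadratic programs with hollows. Math. Program. **170**, 541–553 (2018)
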